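# How many slopes does a leaky ReLU flow need? Sharp depth rates for LU-Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** LU-Net is a normalizing flow built from invertible feedforward networks of minimal width $d$. Rochau, Chan and Gottschalk proved that a single leaky ReLU slope makes it universal for weak convergence. We show that in total variation and in Kullback–Leibler divergence, the slopes govern the rate of convergence in the depth $L$, and we determine this rate up to constants for every $d\ge2$. For $s$-Hölder densities bounded away from zero on the unit cube, the optimal total variation error with unrestricted slopes has order $L^{-2s/d}$. With $k$ fixed slopes one must add the covering radius of the integer combinations of their logarithms with coefficients of order $L$. For the best fixed slopes this gives $L^{-\min\{k-1,\,2s/d\}}$. With $k$ trainable slopes shared by all neurons, the order is $L^{-k}\log L+L^{-2s/d}$. The Kullback–Leibler rates are the squares of these. In particular, exactly $\lceil 2s/d\rceil+1$ fixed slopes are needed to match unrestricted ones.

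**Keywords:** normalizing flows, LU-Net, leaky ReLU, minimal width, approximation rates, Diophantine approximation, reversible computation

## 1 Introduction

A normalizing flow models a density by pulling back a Gaussian through an invertible map. In LU-Net (Chan et al., 2023) this map is an ordinary feedforward network with square, LU-decomposable weight matrices. Its width equals the data dimension, so its expressive power has to come from its depth and its activations.

Rochau et al. (2024) proved that LU-Net with one fixed leaky ReLU can approximate every distribution weakly. For that notion of approximation, further slopes add nothing. Their experiments with a smoothed activation nevertheless reach better likelihoods when the slopes are learned, which they attribute to optimization. This leads us to ask: *what is an additional slope worth, measured in depth?*

Much of the theory of flows is qualitative. Ishikawa et al. (2023) derive universality in total variation from approximation in Sobolev norms; see also Álvarez-López et al. (2026) on distributional universality. Kong and Chaudhuri (2020) and Verine et al. (2021) prove limitations of planar and bi-Lipschitz flows. The closest negative result is due to Draxler et al. (2024), who show that flows with a constant Jacobian determinant are not universal in Kullback–Leibler (KL) divergence. The determinant of a leaky ReLU flow can take more values as the depth grows, and our question concerns how quickly they fill the line.

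The closest positive results concern wider, non-invertible ReLU networks. Using the bit extraction of Bartlett et al. (1998), such networks approximate $s$-smooth functions at the optimal rate $L^{-2s/d}$ (Yarotsky, 2018; Siegel, 2023). These constructions use spare neurons, erase intermediate results and do not control a Jacobian, so they do not apply to LU-Net. To our knowledge, no rate in total variation or KL divergence was known for this architecture.

| Reference | Model | Targets | Result |
|---|---|---|---|
| Rochau et al. (2024) | LU-Net, one slope | all distributions | weak convergence |
| Draxler et al. (2024) | constant determinant | densities | not universal in KL |
| Siegel (2023) | non-invertible ReLU | $s$-smooth functions | $L^{-2s/d}$ |
| **Corollary 8** | LU-Net, best $k$ fixed slopes | $s$-Hölder densities | $L^{-(k-1)}+L^{-2s/d}$ |
| **Theorem 7** | LU-Net, $k$ trainable slopes | $s$-Hölder densities | $L^{-k}\log L+L^{-2s/d}$ |
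| **Theorem 7** | LU-Net, unrestricted slopes | $s$-Hölder densities | $L^{-2s/d}$ |

*Table 1: The last three rows give exact orders, both for total variation and for the square root of the KL divergence.*

**Contributions.** First, for piecewise polynomial targets with a constant piece, we determine the optimal error for every finite set of slopes (Theorem 5). It never decays faster than a power of $L$, whereas unrestricted slopes give stretched exponential decay. Second, we determine the worst-case error on Hölder classes (Theorem 7). With enough slopes, the rate $L^{-2s/d}$ holds despite invertibility and minimal width. Third, we find the exact number of slopes that this rate requires (Corollary 8).

**Structure of the paper.** Section 2 states the results. Section 3 shows how two neurons can evaluate circuits and large tables reversibly. Section 4 uses this to realize interval maps with nearly prescribed derivatives. Sections 5 and 6 prove the upper and lower bounds, and Section 7 evaluates them for particular slopes. Section 8 lists open questions.

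## 2 Notation and main results

Throughout, $d\ge2$, $\Omega=[0,1)^d$, and $\gamma$ is the standard Gaussian density on $\mathbb R^d$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$, $k$, the target or target class, and the slopes when these are fixed. They never depend on $L$. The symbol $\asymp$ denotes equality up to such constants.

### 2.1 Fixed, trainable and unrestricted slopes

**Definition 1.** For a slope $\alpha\in(0,1)\cup(1,\infty)$, let $\sigma_\alpha(x)=\alpha x$ for $x<0$ and $\sigma_\alpha(x)=x$ for $x\ge0$. An LU-Net of depth $L$ is a map
$$f=W_L\circ\Sigma_{L-1}\circ W_{L-1}\circ\cdots\circ\Sigma_1\circ W_1:\mathbb R^d\to\mathbb R^d .$$
Each $W_j$ is affine, and its matrix has non-zero leading principal minors. Each $\Sigma_j$ applies a leaky ReLU to every coordinate.

For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$, let $\mathrm{LU}_{\boldsymbol\alpha}(L)$ be the set of LU-Nets of depth at most $L$ whose slopes all occur in $\boldsymbol\alpha$. We call these slopes *fixed*. The union $\mathrm{LU}_k(L)$ over all $k$-tuples describes $k$ *trainable* slopes. The union $\mathrm{LU}_\infty(L)$ over all $k$ describes *unrestricted* slopes.

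**Definition 2.** The model density of $f$ is $q_f=(\gamma\circ f)\,|\det Df|$. Let $\Delta(p,q)$ be either
$$\mathrm{TV}(p,q)=\tfrac12\int|p-q|\qquad\text{or}\qquad \mathrm{KL}(p\|q)^{1/2}=\Big(\int p\log\frac pq\Big)^{1/2}.$$
For $\star\in\{\boldsymbol\alpha,k,\infty\}$, put $E_\star(p;L)=\inf\{\Delta(p,q_f):f\in\mathrm{LU}_\star(L)\}$.

All results hold for both choices of $\Delta$. By Pinsker's inequality $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$, it suffices to prove upper bounds for KL and lower bounds for TV.

**Definition 3.** Put $\ell=(\log\alpha_1,\dots,\log\alpha_k)$. The *covering radius* of the slopes is
$$\delta_{\boldsymbol\alpha}(N)=\max_{t\in[0,1]}\ \min\{|t-m\cdot\ell| : m\in\mathbb Z^k,\ |m|_\infty\le N\}.$$

### 2.2 The slopes determine the rate for targets with a plateau

**Definition 4.** A *spline density* is a probability density on $\Omega$, bounded away from zero, that is a polynomial on each dyadic cube of some fixed side length. It need not be continuous. It has a *plateau* if it is constant on one of these cubes.

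Densities on $\Omega$ are extended by zero. Examples with a plateau are the uniform density and the uniform dequantization of any distribution of full support on $\{0,\dots,255\}^d$.

**Theorem 5.** *Let $p$ be a spline density with a plateau. For every $k\ge1$, every $k$-tuple $\boldsymbol\alpha$ and all sufficiently large $L$:*

1. $c\,\delta_{\boldsymbol\alpha}(CL)\le E_{\boldsymbol\alpha}(p;L)\le C\,\delta_{\boldsymbol\alpha}(cL)$;
2. $E_k(p;L)\asymp L^{-k}\log L$;
3. $E_\infty(p;L)\le\exp(-L^{c})$.

### 2.3 Optimal rates for Hölder densities

**Definition 6.** Let $s>0$, $B>1$ and $r=\lceil s\rceil-1$. The class $\mathcal H$ consists of the probability densities $p\ge1/B$ on $\Omega$ whose derivatives of orders $0,\dots,r$ are bounded by $B$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $B$. Put $E_\star(\mathcal H;L)=\sup_{p\in\mathcal H}E_\star(p;L)$.

**Theorem 7.** *For every $k\ge1$, every $k$-tuple $\boldsymbol\alpha$ and all sufficiently large $L$:*

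1. $c\big(\delta_{\boldsymbol\alpha}(CL)+L^{-2s/d}\big)\le E_{\boldsymbol\alpha}(\mathcal H;L)\le C\big(\delta_{\boldsymbol\alpha}(cL)+L^{-2s/d}\big)$;
2. $E_k(\mathcal H;L)\asymp L^{-k}\log L+L^{-2s/d}$;
3. $E_\infty(\mathcal H;L)\asymp L^{-2s/d}$.

**Corollary 8.** *Let $p$ be as in Theorem 5.*

1. *For $\alpha_i=\exp(-2^{i/k})$, $i=1,\dots,k$,*
$$E_{\boldsymbol\alpha}(p;L)\asymp L^{-(k-1)},\qquad E_{\boldsymbol\alpha}(\mathcal H;L)\asymp L^{-\min\{k-1,\,2s/d\}}.$$
*No $k$ fixed slopes give a smaller order. Lebesgue almost every $\boldsymbol\alpha$ gives the same exponents up to $o(1)$.*
2. *The least number of fixed slopes that can attain the unrestricted rate $L^{-2s/d}$ on $\mathcal H$ is $\lceil2s/d\rceil+1$. For trainable slopes it is $\lfloor2s/d\rfloor+1$.*
3. *Two multiplicatively independent rational slopes, such as $1/2$ and $1/3$, give errors $O(L^{-c})$ for both $p$ and $\mathcal H$.*

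**Remark 9.** As in other bit extraction results, the weights are arbitrary real numbers, and our networks are badly conditioned. The lower bounds hold for all invertible weight matrices. They concern exact leaky ReLUs, so they do not apply to the leaky softplus used in the experiments of Rochau et al. (2024).

## 3 Reversible computation with two neurons

Let $\kappa_\beta(y)=y$ for $y\le0$ and $\kappa_\beta(y)=\beta y$ for $y\ge0$. Then
$$\kappa_\alpha(y)=-\sigma_\alpha(-y),\qquad \kappa_{1/\alpha}=\sigma_\alpha/\alpha,\qquad \kappa_\beta\circ\kappa_{\beta'}=\kappa_{\beta\beta'}.$$

**Definition 10.** A *program* is a finite composition of the following bijections of $\mathbb R^d$:

- invertible affine maps;
- *kinks*, which apply $\kappa_\alpha$ or $\kappa_{1/\alpha}$ to one coordinate, for an available slope $\alpha$;
- *step shears* $x_i\leftarrow x_i+a\,\mathbf 1\{x_j\ge t\}$, where $i\ne j$ and $a,t\in\mathbb R$.

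Its *length* is the number of kinks and step shears. A program $F$ is piecewise affine, so $q_F$ is defined almost everywhere.

Shears made of leaky ReLUs also appear in Hwang (2023) and Duan et al. (2024). For us it matters that their determinant is exactly one.

**Lemma 11.** *Let $p$ be a density on $\Omega$ with bounded logarithm, and let $F$ be a program of length $M$. There are LU-Nets $f_\zeta$ of depth at most $8M+2$, using only available slopes, such that $\mathrm{KL}(p\|q_{f_\zeta})\to\mathrm{KL}(p\|q_F)$ as $\zeta\downarrow0$.*

**Proof.** Replace each step $\mathbf 1\{z\ge0\}$ by the ramp $((z+\zeta)_+-z_+)/\zeta$, and call the resulting map $f_\zeta$. To add a multiple of $\kappa_\alpha(x_j)$ to $x_i$, apply $\kappa_\alpha$ to $x_j$, then a linear shear, then $\kappa_{1/\alpha}$. Since $z_+=(\kappa_\alpha(z)-z)/(\alpha-1)$, a ramp shear takes four kinks.

On a bounded set, a neuron acts as the identity if its input is shifted to the positive half-line and its output is shifted back. Hence a kink takes one activation layer. Every invertible matrix $A$ is a product $(AV^{-1})V$ of two admissible matrices, because these form an open dense set. We place an identity layer between the two factors. Thus $f_\zeta$ agrees near $\overline\Omega$ with an LU-Net of depth at most $8M+2$, and only these values affect the divergence.

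For almost every $x$, the trajectory of $x$ under the program avoids all thresholds. Then $f_\zeta=F$ near $x$ for small $\zeta$. Ramps take values in $[0,1]$, so $f_\zeta$ is bounded on $\Omega$ uniformly in $\zeta$. Ramp shears have determinant one, so $\log|\det Df_\zeta|$ is also uniformly bounded. Dominated convergence finishes the proof. ∎

In Sections 3–5, the integer $n$ is a precision parameter, $\theta=2^{-n}$, and $\mathrm{poly}(n)$ denotes a quantity bounded by $Cn^C$.

**Definition 12.** A *circuit* is a list of input bits followed by gates. Each gate is an arbitrary Boolean function of some distinct earlier entries. The *size* is the length of the list. A gate with $r$ arguments has *weight* $2^{r/2}$. A function is *computable at cost $H$* if it has a circuit of size $\mathrm{poly}(n)$ and total weight at most $CH+\mathrm{poly}(n)$.

Polynomial-time computations with hard-wired constants have cost $0$. This covers arithmetic on numbers with $O(n)$ digits and their logarithms. By Taylor expansion, it also covers evaluating $\exp$ and the normal distribution function to $O(n)$ digits on $[-Cn,Cn]$. A bounded number of computations at cost $H$ again has cost $H$.

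The next lemma stores two stacks in two coordinates, as in Moore (1991), and removes intermediate results by the method of Bennett (1973). Its table lookup is a reversible form of bit extraction. A similar square-root saving for quantum circuits appears in Low et al. (2024).

**Lemma 13.** *Let bits $o_1(i),\dots,o_R(i)$, with $R\le\mathrm{poly}(n)$, be computable at cost $H$ from $i\in\{0,\dots,2^h-1\}$. Let $c_j\in\mathbb R$ and $\beta_j>0$, where the maps $\kappa_{\beta_j}$ are compositions of $P$ kinks in total. Consider the following operation on $(x,y)$:*
$$\text{for } j=1,\dots,R:\quad\text{if } o_j(\lfloor x\rfloor)=1,\ \text{ replace } y \text{ by } \beta_jy+c_j .$$
*Let $D\subset[0,2^h)\times[0,\infty)$ be a bounded set on which $y$ stays non-negative throughout. Then the operation agrees on $D$ with a program of length at most $P+CH+\mathrm{poly}(n)$.*

**Proof.** Rescaling $y$ changes only the $c_j$, so we may assume that $y$ stays in $[0,1)$ throughout the operation.

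**(1.) A tape.** Read the integer parts of a point in $[0,2^{h_x})\times[0,2^{h_y})$ as two stacks of $h_x$ and $h_y$ bits, with the most significant bits on top. At every stage the heights are the same for all inputs. Pushing a zero, or popping a bit known to be zero, does not change the point. Our basic operation is:

> $(*)$ Add to one coordinate an arbitrary function of the top $r$ bits of the other.

The added function is a staircase with $2^r$ levels, so $(*)$ takes fewer than $2^r$ step shears. The two shears
$$x\leftarrow x+2^{h_x}\mathbf 1\{y\ge2^{h_y-1}\},\qquad y\leftarrow y-2^{h_y-1}\mathbf 1\{x\ge2^{h_x}\}$$
move the top bit of $y$ onto $x$. The opposite move is symmetric.

Lay the stacks top to top, with $x$ on the left. They form a tape with a *cut* between them, and moving the cut by one cell takes two shears. Zero cells can be inserted or removed at the cut. To copy a bit into a zero cell, or to erase such a copy, put the cut next to the source on the side facing the destination, and apply $(*)$ with $r=1$.

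**(2.) One gate.** Let $G$ be the size of the circuit. Suppose that the tape holds all entries computed so far, and a zero cell for the next gate. Write this gate, with $r$ arguments, as $\tau(a,b)$. Here $a,b\in\{0,\dots,S-1\}$ are the two halves of its argument list and $S=2^{\lceil r/2\rceil}$.

Copy $a$ and $b$ to the left end of the tape, using $O(G^2)$ shears. Insert $2S$ zero cells to their left, and view these as $S$ pairs. Put the cut immediately to the left of $a$, and use $(*)$ to add
$$\sum_{j<S}\tau(a,j)\,4^j$$
to $x$. Then put the cut immediately to the left of $b$, and add $2\cdot4^b$ to $x$. No carries occur. Pair $j$ now reads $11$ exactly when $j=b$ and $\tau(a,b)=1$.

Sweep the cut once across the pairs. Whenever a pair is on top of $x$, use $(*)$ to add the product of its two bits to the output cell, which lies in $y$. At most one product is non-zero, and the cell ends with the value $\tau(a,b)$. Finally subtract the two numbers added above, remove the $2S$ zero cells, and erase and remove the copies of $a$ and $b$. The gate has taken $O(S+G^2)$ shears.

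**(3.) The controlled maps.** Evaluate all gates in this way, and move the cut to the right end. This is a program $U$ of length at most $CH+\mathrm{poly}(n)$. Its thresholds and increments are integers. It therefore translates each square $[i,i+1)\times[0,1)$ onto another square of this form.

For each $j$, put a copy of $o_j$ on top of $x$ and perform
$$y\leftarrow y+o_j,\qquad y\leftarrow1+\kappa_{\beta_j}(y-1),\qquad y\leftarrow y+(c_j-1)o_j .$$
Then erase the copy. This fixes $y\in[0,1)$ if $o_j=0$, and replaces it by $\beta_jy+c_j$ otherwise. After all $R$ rounds the point lies in the same unit square as before them. Applying $U^{-1}$ restores $x$ and keeps the new value of $y$. ∎

## 4 Expressing interval maps with rounded derivatives

Fix $T=C_1n$, where the integer constant $C_1$ is chosen in Section 5.

**Definition 14.** A *rounding scheme* of accuracy $\eta$ and price $P$ consists of real numbers $\lambda_0,\dots,\lambda_R$, with $R=O(n)$ and $|\lambda_j|\le2^{O(n)}$, such that:

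- the maps $\kappa_{\exp\lambda_j}$, $j\ge1$, are compositions of at most $P$ kinks in total;
- from $t\in\theta\mathbb Z\cap[-T,T]$ one can compute, at cost $0$, bits $o_j$ with $|\lambda_0+\sum_{j\ge1}o_j\lambda_j-t|\le\eta$.

**Lemma 15.** *Let $N$ be an integer with $n\le N\le2^n$. There are rounding schemes with:*

1. *accuracy $C\delta_{\boldsymbol\alpha}(N)$ and price $CN$, for fixed slopes $\boldsymbol\alpha$;*
2. *accuracy $CnN^{-k}$ and price $CN$, for $k$ trainable slopes;*
3. *accuracy $2^{-n/2}$ and price $Cn$, for unrestricted slopes.*

**Proof.** For the first two parts, it suffices to compute $m\in\mathbb Z^k$ with $|m|_\infty\le CN$ and $m\cdot\ell$ close enough to $t$. Indeed, take $2^h\asymp N$ larger than this bound, and output the binary digits of the numbers $m_i+2^h$. Digit $j$ of the $i$-th number corresponds to $\lambda=2^j\ell_i$, which takes $2^j$ kinks. We set $\lambda_0=-2^h\sum_i\ell_i$. The price is at most $k2^{h+1}$.

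**(1.)** Put $\delta=\delta_{\boldsymbol\alpha}(N)$, $a=\lceil|\ell|_1\rceil$ and
$$K=\{z\in\mathbb R^k:|z|_\infty\le2aN,\ |z\cdot\ell|\le a\delta\}.$$
For $z\in[0,1]^k$ we have $|z\cdot\ell|\le a$. Hence some integer vector $m'$ with $|m'|_\infty\le N$ satisfies $|z\cdot\ell/a-m'\cdot\ell|\le\delta$, and then $z-am'\in K$. Thus $K+\mathbb Z^k=\mathbb R^k$.

Let $\Gamma$ be the group generated by $\mathbb Z^k\cap2K$. The closed sets $K+\Gamma$ and $K+(\mathbb Z^k\setminus\Gamma)$ are disjoint and cover $\mathbb R^k$. By connectedness, $\Gamma=\mathbb Z^k$. So there are linearly independent vectors $v_1,\dots,v_k\in\mathbb Z^k\cap2K$.

Write $e_1/\ell_1=\sum_jb_jv_j$, where $e_1$ is the first unit vector. Cramer's rule gives $|b_j|\le CN^{k-1}$. With $O(n)$ digits of each $b_j$ hard-wired, compute integers $n_j$ with $|n_j-tb_j|\le1$, and set $m=\sum_jn_jv_j$. Then $m-te_1/\ell_1\in2kK$. Consequently $|m\cdot\ell-t|\le2ka\delta$ and $|m|_\infty\le CN$.

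**(2.)** Choose the slopes with $\ell_i=TN^{-i}$. Expanding $t/T$ in base $N$ gives $m$ with $|m|_\infty\le N$ and $|m\cdot\ell-t|\le TN^{-k}$.

**(3.)** Use the binary digits of $t+T$, with $\lambda_0=-T$ and $\lambda_j=2^{j-1-n}$. The representation is exact, and each $\kappa_{\exp\lambda_j}$ is a single kink. ∎

For the next three lemmas, fix a rounding scheme of price $P$ and accuracy $\eta$, where
$$2^{-n/2}\le\eta\le1/10. \tag{1}$$

Rounding all derivatives down would leave a fraction of order $\eta$ of the latent space unused, and the KL divergence would have order $\eta$. To reach $\eta^2$, we mix upward and downward rounding within each interval.

**Lemma 16.** *Let $I_i=[W_i,W_i+w_i)\subset[0,e^{T-1})$, $0\le i<2^h$, be disjoint non-empty intervals with integer endpoints, where $h=O(n)$. Suppose that the following are computable at cost $H$:*

- *the encoder $i\mapsto(W_i,w_i)$;*
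- *a decoder that returns $i$ from any integer in $I_i$.*

*Then a program of length at most $P+CH+\mathrm{poly}(n)$ acts on $[0,2^h)\times[0,1)$ as $(x,y)\mapsto(g(x),y)$. Here $g$ is injective and piecewise affine, maps $[i,i+1)$ into $I_i$, and satisfies*
$$|\log(g'/w_i)|\le5\eta\ \text{ a.e. on }[i,i+1),\qquad \int_i^{i+1}g'\ge(1-4\theta)w_i .$$

**Proof.** **(1.) The map.** Put $Q=2^n$. Given $i$, compute $t^\pm\in\theta\mathbb Z$ within $\eta$ of $\log w_i\pm3\eta$. The rounding scheme gives numbers $b^\pm=\exp(\lambda_0+\sum_jo_j^\pm\lambda_j)$ with
$$\eta\le\pm\log(b^\pm/w_i)\le5\eta .$$
Compute integers $a^\pm\in[Qb^\pm,Qb^\pm+2]$. By (1) we have $Q\eta\ge10$, and therefore $a^-\le Qw_i\le a^+\le2Qw_i$. Let $j_0\in\{0,\dots,Q\}$ be maximal with
$$j_0a^++(Q-j_0)a^-\le Q^2w_i .$$
The left side is at least $Q^2w_i-a^+$.

Starting at $Q^2W_i$, lay out $j_0$ consecutive slots of length $a^+$, followed by $Q-j_0$ slots of length $a^-$. They all lie in $Q^2I_i$. Let $A_{ij}$ be the left endpoint of slot $j$. For $Qx=Qi+j+u$ with $0\le j<Q$ and $u\in[0,1)$, define
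$$g(x)=Q^{-2}(A_{ij}+Qb^\pm u),$$
with the sign belonging to that slot. Then $g'=b^\pm$. The image of $[i,i+1)$ has length at least
$$Q^{-2}(Q^2w_i-a^+-2Q)\ge(1-4\theta)w_i .$$

**(2.) The program.** Multiply $x$ by $Q$ and move all its integer bits onto $y$. The point becomes $(u,\iota+y)$, where $\iota$ is the bit reversal of $Qi+j$.

Multiply the first coordinate by $Qe^{\lambda_0}$. Apply Lemma 13, controlled by the second coordinate, to multiply it by the selected factors $e^{\lambda_\nu}$ and then add $A_{ij}$ digit by digit. This calls the encoder once and gives the point $(Q^2g(x),\iota+y)$.

The integer part of $Q^2g(x)$ lies in slot $(i,j)$. One call to the decoder recovers $i$. One call to the encoder, followed by arithmetic, recovers $j$ and hence $\iota$. Apply Lemma 13 again, now controlled by the first coordinate, to subtract $\iota$ digit by digit. Finally divide the first coordinate by $Q^2$. ∎

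## 5 LU-Net attains the rates of Theorems 5 and 7

We transport the target to the uniform density, and then the uniform density to the Gaussian. All intervals below lie in $[0,2^{O(n)})$ and do not depend on the rounding scheme. We choose $C_1$ so large that they lie in $[0,e^{T-1})$.

The first step is arithmetic coding (Rissanen, 1976). We apply it to a multiscale approximation that stores fewer digits on finer levels, as in Siegel (2023).

**Lemma 17.** *Consider either of the following cases:*

- *$p\in\mathcal H$, $1\le J\le n$, $H=2^{Jd/2}$ and $\xi=2^{-Js}+\theta$;*
- *$p$ is a fixed spline density, $H=0$ and $\xi=\theta$.*

*If $\xi$ is sufficiently small, there is a program $F_1$ of length at most $P+CH+\mathrm{poly}(n)$ with*
$$F_1(\Omega)\subset\Omega,\qquad \operatorname{vol}F_1(\Omega)\ge1-4\theta,\qquad \Big|\log\frac{|\det DF_1|}{p}\Big|\le C(\eta+\xi)\ \text{ a.e. on }\Omega .$$

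**Proof.** **(1.) Quantization.** Let $p\in\mathcal H$. For $j\ge1$, let $\Pi_jp$ be the $L^2$ projection of $p$ onto the functions that are polynomials of degree at most $\lceil s\rceil-1$ on each dyadic cube of level $j$, that is, of side $2^{-j}$. Put $\Pi_0p=1$. The projections are uniformly bounded on $L^\infty$, so Taylor's theorem gives $\|p-\Pi_jp\|_\infty\le C2^{-js}$.

On each cube of level $j$, the difference $\Pi_{j+1}p-\Pi_jp$ has mean zero and is a polynomial on each of the $2^d$ children. Fix a basis, with integer coefficients, of the space of such functions on $\Omega$, and transfer it to every dyadic cube by an affine change of variable. The coefficients of the difference in this basis are $O(2^{-js})$.

For $j<J$, round these coefficients to multiples of $2^{-\lceil Js\rceil-(J-j)}$. Each then takes $O(J-j)$ bits. Let $p_j$ be $1$ plus the rounded differences of all levels below $\min\{j,J\}$. Summing the rounding errors gives $\|p-p_J\|_\infty\le C2^{-Js}$. Since the basis functions have mean zero, $p_J$ and $p_j$ have the same integral over every cube of level $j$.

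Put $n'=\lceil n/\min\{s,1\}\rceil$, and let $\bar p$ be obtained by averaging $p_J$ over the cubes of level $n'$. Then $\int\bar p=1$ and $\|\bar p-p\|_\infty\le C\xi$. In particular $\bar p\ge c$ for small $\xi$. The masses of all cubes up to level $n'$ are rational, with a common denominator $K\le2^{O(n)}$.

For a spline density, use its own degree and level $J$, round to multiples of $\theta$, and put $n'=n$. The same conclusions about $\bar p$ hold.

**(2.) Encoder and decoder.** Order the cubes of level $n'$ as the leaves of the dyadic tree. Let $w_i$ be $K$ times the mass of cube $i$, and let $W_i$ be $K$ times the mass of all earlier cubes. The intervals $[W_i,W_i+w_i)$ partition $[0,K)$.

Both circuits walk once from the root to a leaf. At level $j$ they hold the address of the current cube, the polynomial $p_j$ on it, and the mass preceding it. If $j<J$, they look up its rounded coefficients. They then compute the polynomials and masses of its children exactly. The encoder chooses a child according to the given address. The decoder chooses one by comparing its input with $K$ times the cumulative masses.

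In the Hölder case, the lookup at level $j$ uses $O(J-j)$ gates with $jd$ arguments. Their total weight is at most
$$C\sum_{j<J}(J-j)2^{jd/2}\le C2^{Jd/2}.$$
In the spline case it is $O(n)$. Everything else is arithmetic on numbers with $O(n)$ digits. Both circuits therefore have cost $H$.

**(3.) Transport.** Multiply $x\in\Omega$ by $2^{n'}$, and move the integer bits of coordinates $2,\dots,d$ onto the first coordinate. This takes $O(n)$ shears and gives $(i+u_1,u_2,\dots,u_d)$. Here $u\in\Omega$, and the bits of $i$ list the address of the cube containing $x$ in a fixed order. Use this $i$ as the index of the cube, apply Lemma 16, and set
$$F_1(x)=\big(g(i+u_1)/K,\ u_2,\dots,u_d\big).$$
Then $|\det DF_1|=2^{dn'}g'/K=\bar p\,g'/w_i$. All three claims follow from Lemma 16. ∎

**Lemma 18.** *For large $n$ there is a program $F_2$ of length at most $dP+\mathrm{poly}(n)$ such that $|\log q_{F_2}|\le C\eta$ a.e. on $\Omega$ and $\int_\Omega q_{F_2}\ge1-C\theta$.*

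**Proof.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\psi(t)=\Phi^{-1}(\theta+(1-2\theta)t)$ for $t\in[0,1]$. The bounds $\Phi(-n)\le\theta$ and $\varphi(z)\ge\frac12\Phi(-|z|)$ give $|\psi|\le n$ and $1\le\psi'\le2/\theta$.

For $0\le i\le\theta^{-4}$, bisection computes at cost $0$ an integer $W_i$ such that
$$z_i=\theta^6W_i-n-1\qquad\text{satisfies}\qquad|z_i-\psi(i\theta^4)|\le\theta^6 .$$
Then $0<z_{i+1}-z_i\le3\theta^3$. Binary search gives a decoder of cost $0$ for the intervals $[W_i,W_{i+1})$.

The Gaussian mass of $[z_i,z_{i+1}]$ is $\theta^4(1+O(\theta))$, and $\log\varphi$ varies by $O(\theta)$ on this interval. Hence, for every $z$ in it,
$$\varphi(z)\,(z_{i+1}-z_i)\,\theta^{-4}=1+O(\theta).$$
Take $g$ from Lemma 16 and put $\tilde\psi(t)=\theta^6g(\theta^{-4}t)-n-1$. For almost every $t\in[i\theta^4,(i+1)\theta^4)$,
$$\varphi(\tilde\psi(t))\,\tilde\psi'(t)=(1+O(\theta))\,g'(\theta^{-4}t)/w_i .$$
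This function has logarithm $O(\eta)$, and its integral over $[0,1)$ is at least $1-C\theta$.

Let $F_2$ apply $\tilde\psi$ to each coordinate in turn. Each application borrows another coordinate, which is rescaled into $[0,1)$ and afterwards restored. Taking the product over the coordinates proves the lemma. ∎

**Proof of the upper bounds in Theorems 5 and 7.** **(1.) The error.** Put $F=F_2\circ F_1$, so that $q_F=(q_{F_2}\circ F_1)\,|\det DF_1|$. By Lemmas 17 and 18, the ratio $\rho=q_F/p$ satisfies $|\log\rho|\le C(\eta+\xi)$ a.e. on $\Omega$, and
$$\int_\Omega q_F=\int_{F_1(\Omega)}q_{F_2}\ge1-C\theta .$$
Since $\theta\le\eta^2$,
$$\mathrm{KL}(p\|q_F)=\int_\Omega p\,(\rho-1-\log\rho)+1-\int_\Omega q_F\le C(\eta+\xi)^2 .$$
Lemma 11 now gives an LU-Net $f$ with
$$\mathrm{KL}(p\|q_f)^{1/2}\le C(\eta+\xi),\qquad \operatorname{depth}(f)\le C(P+H)+\mathrm{poly}(n). \tag{2}$$

**(2.) The parameters.** Fix a small constant $c_0>0$. In the Hölder case, take $J$ maximal with $2^{Jd/2}\le c_0L$. Then $2^{-Js}\le CL^{-2s/d}$.

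For fixed or trainable slopes, take $n=\lceil2k\log_2L\rceil$ and $N=\lfloor c_0L\rfloor$. Lemma 15 gives $\eta=C\delta_{\boldsymbol\alpha}(c_0L)$ or $\eta\asymp L^{-k}\log L$, respectively. At most $CN^{k-1}$ numbers $m\cdot\ell$ with $|m|_\infty\le N$ lie in $[-1,2]$, so
$$\delta_{\boldsymbol\alpha}(N)\ge cN^{-(k-1)}. \tag{3}$$
Thus $\eta\ge2^{-n/2}$ for large $L$ in both cases. If $\eta>1/10$, the identity map already satisfies the claimed bound, because $\mathrm{KL}(p\|\gamma)\le C$. Otherwise (1) holds and (2) applies.

For unrestricted slopes, take $n=\lfloor L^{c_0}\rfloor$ and $\eta=2^{-n/2}$.

In every case the depth in (2) is at most $L$ once $c_0$ is small and $L$ is large. The error bound in (2) then gives all six upper bounds. ∎

## 6 The rates cannot be improved

For $f\in\mathrm{LU}_{\boldsymbol\alpha}(L)$, the chain rule gives, almost everywhere,
$$\log q_f(x)=c_f-\tfrac12|f(x)|^2+m(x)\cdot\ell. \tag{4}$$
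Here $c_f$ is a constant, and $m_i(x)$ counts the neurons of slope $\alpha_i$ with negative input. Thus $m(x)\cdot\ell$ lies in
$$\Lambda=\{m\cdot\ell:m\in\mathbb Z^k,\ |m|_1\le dL\}.$$

If $X$ has density $q_f$, then $f(X)$ is standard Gaussian. Put $Y=\frac12|f(X)|^2$. As $d\ge2$, the variable $Y$ is a standard exponential variable plus an independent non-negative one. Its density is therefore at most $1$, and $\mathbb P(Y\ge y)\ge e^{-y}$ for $y\ge0$. On a plateau, the discrete term in (4) has to cancel this continuously distributed variable.

**Lemma 19.** *Let $p$ be constant on a set $A$ of mass $a>0$. Choose $R$ with $\mathbb P(Y>R)\le a/4$. Suppose that $\mathrm{TV}(p,q_f)\le\varepsilon$, where $0<\varepsilon\le a/16$, and put $t=16\varepsilon/a$. Then, for some $b\in\mathbb R$, the compact set*
$$G=\{y\in[0,R]:\operatorname{dist}(y,b+\Lambda)\le t\}$$
*has length at least $a/4$.*

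**Proof.** Let $v$ be the value of $p$ on $A$. At points of $A$ with $|\log(q_f/v)|>t$, we have $|q_f-p|\ge(1-e^{-t})q_f\ge tq_f/2$. These points have $q_f$-mass at most $4\varepsilon/t=a/4$. Also $\mathbb P(X\in A)\ge a-\varepsilon$.

So with probability at least $a/4$, we have both $|\log(q_f(X)/v)|\le t$ and $Y\le R$. By (4), this implies $Y\in G$ for $b=c_f-\log v$. The claim follows because the density of $Y$ is at most $1$. ∎

**Proof of the lower bounds in Theorem 5.** Let $\varepsilon>0$ be an upper bound for $\mathrm{TV}(p,q_f)$. We may assume $\varepsilon\le a/16$, since otherwise both bounds are immediate.

**(1.) Fixed slopes.** The image of $G$ in the circle $\mathbb R/\ell_1\mathbb Z$ has normalized measure at least $a/(4R+4|\ell_1|)$. Non-empty compact subsets of a circle satisfy $|U+V|\ge\min\{1,|U|+|V|\}$ in normalized measure (Kneser, 1956). Hence there is a constant $h$ for which the $h$-fold sum of this image has full measure. Being compact, it is the whole circle.

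Given $\tau\in[0,1]$, we can therefore write $\tau+hb=y_1+\dots+y_h+j\ell_1$ with $y_i\in G$ and $j\in\mathbb Z$. By the definition of $G$,
$$|\tau-m\cdot\ell-j\ell_1|\le ht$$
for some integer vector $m$ with $|m|_1\le hdL$. This inequality forces $|j|\le CL$. Thus $\delta_{\boldsymbol\alpha}(CL)\le ht\le C\varepsilon$.

**(2.) Trainable slopes.** Here the constants must not depend on $\ell$. Put $\ell_*=\max_i|\ell_i|$. We may assume $\varepsilon\le L^{-1/2}$. We first show that flattening the Gaussian tails forces $\ell_*$ to be large.

Choose $B$ with $1/B\le p\le B$ on $\Omega$. Wherever $|\log q_f|>\log(2B)$, inside or outside $\Omega$, we have $|q_f-p|\ge q_f/2$. So $X$ falls in this set with probability at most $4\varepsilon$. On the other hand,
$$\mathbb P\Big(Y\ge\log\frac1{5\varepsilon}\Big)\ge5\varepsilon,\qquad\mathbb P(Y\le d)\ge\frac12 .$$
For large $L$, each of these two events therefore contains a point where (4) holds and $|\log q_f|\le\log(2B)$. Subtracting (4) at the two points gives
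$$2dL\ell_*\ge\log\frac1{5\varepsilon}-d-2\log(2B).$$
Hence $\ell_*\ge c(\log L)/L$.

Fix all coordinates of $m$ except one at which $|\ell_i|=\ell_*$. This shows that the number of points of $b+\Lambda$ in $[-1,R+1]$ is at most
$$(2dL+1)^{k-1}\Big(1+\frac{R+2}{\ell_*}\Big)\le\frac{CL^k}{\log L}.$$
The intervals of radius $t$ around these points cover $G$. Lemma 19 gives $a/4\le C\varepsilon L^k/\log L$, as required. ∎

The remaining bound adapts the VC-dimension arguments of Yarotsky (2018) and Siegel (2023) to densities. We use the following theorem of Goldberg and Jerrum (1995), as stated in Anthony and Bartlett (1999, Theorem 8.4). If a family of binary tests with $W$ real parameters is evaluated by an algorithm using at most $t$ arithmetic operations and comparisons, then its VC-dimension is at most $4W(t+2)$.

**Lemma 20.** $E_\infty(\mathcal H;L)\ge cL^{-2s/d}$.

**Proof.** Consider the tests $x\mapsto\mathbf 1\{q_f(x)>1\}$, with $q_f$ defined everywhere by (4). Treat the weights, the biases, the constant $c_f$, each neuron's slope and the logarithm of that slope as independent real parameters. This only enlarges the family. There are $O(L)$ parameters, and the right side of (4) takes $O(L)$ operations. The VC-dimension is therefore at most an integer $V\asymp L^2$.

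Let $M$ be the least integer with $D:=M^d\ge100V$. Choose $\chi\in C_c^\infty((0,1)^d)$ with mean zero and $\chi\ge1$ on a non-empty open set $U$. For a small constant $c_1$, all densities
$$p_\omega(x)=1+c_1M^{-s}\sum_{j\in\{0,\dots,M-1\}^d}\omega_j\,\chi(Mx-j),\qquad\omega\in\{\pm1\}^D,$$
belong to $\mathcal H$. Suppose that each is within total variation $\varepsilon$ of some $q_{f_\omega}$.

For $u\in U$, let $e(\omega,u)$ count the indices $j$ at which the test of $f_\omega$ at $(j+u)/M$ differs from $\mathbf 1\{\omega_j=1\}$. At each such point, $|p_\omega-q_{f_\omega}|\ge c_1M^{-s}$. Hence
$$c_1M^{-s}D^{-1}\int_Ue(\omega,u)\,du\le2\varepsilon .$$

Assume that $\varepsilon\le c_1\operatorname{vol}(U)M^{-s}/16$. Then for some $u$ the average of $e(\omega,u)$ over $\omega$ is at most $D/8$. At least half of all $\omega$ therefore have $e(\omega,u)\le D/4$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ has at most $2^De^{-D/8}$ elements. So the tests realize at least $\frac12e^{D/8}$ patterns on the $D$ points $(j+u)/M$.

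Sauer's lemma allows at most $(eD/V)^V$ patterns, which is fewer because $D\ge100V$. This contradiction shows that $\varepsilon\ge cM^{-s}\ge cL^{-2s/d}$. ∎

**Proof of the lower bounds in Theorem 7.** Lemma 20 applies to all three network classes. The uniform density lies in $\mathcal H$ and is a spline density with a plateau, so the lower bounds of Theorem 5 apply as well. The larger of two lower bounds is at least half their sum. ∎

## 7 The optimal number of slopes and proof of Corollary 8

We use a classical transference argument (Cassels, 1957, Chapter V).

**Lemma 21.** *Let $\nu\ge0$, and suppose that $|m\cdot\ell|\ge c|m|_\infty^{-(k-1)-\nu}$ for all non-zero $m\in\mathbb Z^k$. Then $\delta_{\boldsymbol\alpha}(N)\le CN^{-(k-1)/(1+\nu)}$.*

**Proof.** For a small constant $c'$ and $M\ge1$, the symmetric convex body
$$K=\{z:|z|_\infty\le M,\ |z\cdot\ell|\le c'M^{-(k-1)-\nu}\}$$
contains no non-zero integer point and has volume at least $cM^{-\nu}$. By Minkowski's second theorem, the product of its successive minima is at most $2^k/\operatorname{vol}K$. Each minimum is at least $1$, so $CM^\nu K$ contains $k$ linearly independent integer vectors.

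For $t\in[0,1]$, expand $te_1/\ell_1$ in these vectors and round the coefficients. This gives an integer vector $m$ with $|m|_\infty\le CM^{1+\nu}$ and $|m\cdot\ell-t|\le CM^{-(k-1)}$. Now choose $M\asymp N^{1/(1+\nu)}$. ∎

**Proof of Corollary 8.** **(1.)** For $\ell_i=-2^{i/k}$ and $m\ne0$, the number $m\cdot\ell$ is a non-zero algebraic integer in a field of degree $k$. Its conjugates are $O(|m|_\infty)$, and its norm has absolute value at least $1$. So Lemma 21 applies with $\nu=0$.

For almost every $\ell$, it applies with every $\nu>0$. Indeed, within a bounded set, the vectors $\ell$ with $|m\cdot\ell|<|m|_\infty^{-(k-1)-\nu}$ have volume $O(|m|_\infty^{-k-\nu})$. This is summable over $m$, and the Borel–Cantelli lemma applies. Together with (3) and Theorems 5 and 7, this proves part 1.

**(2.)** By part 1, some $k$ fixed slopes attain $L^{-2s/d}$ exactly when $k-1\ge2s/d$. By Theorem 7, $k$ trainable slopes do so exactly when $k>2s/d$.

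**(3.)** For fixed positive rational numbers $\alpha_i$, every non-zero value of $m\cdot\ell$ satisfies $|m\cdot\ell|\ge(2+|m|_\infty)^{-C}$ (Baker, 1975, Theorem 3.1). Multiplicative independence means that $m\cdot\ell\ne0$ for $m\ne0$. So Lemma 21 applies with $k=2$ and some finite $\nu$. ∎

## 8 Conclusion and outlook

The choice of slopes does not affect the weak universality of LU-Net, but it determines the depth needed for a good likelihood. Each additional well-chosen fixed slope gains one power of $L$ in total variation, until the smoothness of the target becomes the limit. Training the slopes is worth one further fixed slope, up to a factor $\log L$.

Three questions remain open. Our lower bounds on the effect of the slopes use a plateau, and we do not know the rate for an individual smooth target without one. The upper bounds use weights of very large magnitude and precision, so the rates under bounds on these may differ. Finally, the construction needs a second coordinate as working memory, and it does not cover $d=1$.

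## References

- A. Álvarez-López, J. Cheng, L. Zhang and Q. Li. Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207, 2026.
- M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
- A. Baker. *Transcendental Number Theory.* Cambridge University Press, 1975.
- P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.
- C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
- J. W. S. Cassels. *An Introduction to Diophantine Approximation.* Cambridge University Press, 1957.
- R. Chan, S. Penquitt and H. Gottschalk. LU-Net: Invertible neural networks based on matrix factorization. arXiv:2302.10524, 2023.
- F. Draxler, S. Wahl, C. Schnörr and U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. *ICML*, 2024.
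- Y. Duan, L. Li, G. Ji and Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. *J. Sci. Comput.*, 2024.
- P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
- G. Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873, 2023.
- I. Ishikawa, T. Teshima, K. Tojo, K. Oono, M. Ikeda and M. Sugiyama. Universal approximation property of invertible neural networks. *JMLR* 24, 2023.
- M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. *Math. Z.* 66, 1956.
- Z. Kong and K. Chaudhuri. The expressive power of a class of normalizing flow models. *AISTATS*, 2020.
- G. H. Low, V. Kliuchnikov and L. Schaeffer. Trading T gates for dirty qubits in state preparation and unitary synthesis. *Quantum* 8, 2024.
- C. Moore. Generalized shifts: unpredictability and undecidability in dynamical systems. *Nonlinearity* 4, 1991.
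- J. Rissanen. Generalized Kraft inequality and arithmetic coding. *IBM J. Res. Dev.* 20, 1976.
- D. Rochau, R. Chan and H. Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.
- J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR* 24, 2023.
- A. Verine, B. Negrevergne, F. Rossi and Y. Chevaleyre. On the expressivity of bi-Lipschitz normalizing flows. arXiv:2107.07232, 2021.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.
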